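# Continuous Partial Affine Scaling with $2m$ Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A partial affine-scaling method builds its scaling matrix from a few of the $n$ inequalities that define a polyhedron in $\mathbb{R}^m$, and the matrix jumps when the selection changes. We ask how many inequalities are needed to remove the jumps, allowing weights in $[0,1]$ and an approximation factor that depends on $m$ only. For $m\ge3$ the worst-case answer is exactly $2m$. The weights can be taken infinitely differentiable, and $(2+o(1))m$ inequalities give a factor polynomial in $m$. With $O(m\log m)$ inequalities the relative rate of change of the matrix is polynomial in $m$ as well. If the matrix is required to be a Hessian, a fixed fraction of all $n$ inequalities may be needed, already in $\mathbb{R}^3$. These are existence results, and no running time is claimed.

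**Keywords** Affine scaling, constraint reduction, Dikin ellipsoid, continuous selection, Morse index

**MR(2010) Subject Classification** 90C51, 65K05, 54C65

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb{R}^m} f(x),\qquad \text{s.t. } A^Tx\le b,$$

where $A\in\mathbb{R}^{m\times n}$ has rank $m$ and $X=\{x\mid A^Tx<b\}$ is nonempty. Fix $\gamma\ge\frac12$, and write $s_j(x)=b_j-A_j^Tx$ and $v_j(x)=s_j(x)^{-\gamma}A_j$. A first-order affine-scaling method moves along

$$d(x)=-H(x)^{-1}\nabla f(x),\qquad H(x)=\sum_{j=1}^n v_j(x)v_j(x)^T.$$

Dikin [8] introduced the case $\gamma=1$, and Tseng et al. [22] studied general $\gamma$. The matrix $H$ is smooth, and it is the Hessian of a barrier. Alvarez et al. [1] and Bomze et al. [6] analyzed methods with this Hessian structure.

For $n\gg m$, Gu and Yuan [13] proposed to keep only the $M$ terms with the smallest slacks. Other reductions were given by Tseng [21] and Tits et al. [20]. The partial sum of [13] jumps whenever two nonparallel constraints exchange the positions $M$ and $M+1$ in the ordering of the slacks. Nearby points can then have quite different search directions.

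In this paper, we ask whether this is the fault of the selection rule. *How many constraints must be kept if the scaling matrix is to be continuous, or slowly varying, or a Hessian?* We allow any rule, and we allow a constraint to fade in and out.

**Definition 1.1** Let $K\ge1$. A matrix function $H$ on $X$ is a *partial scaling of size $M$ and loss $K$* if, at every $x\in X$,

$$H(x)=\sum_{j=1}^n w_j(x)v_j(x)v_j(x)^T,$$

where $0\le w_j(x)\le1$, at most $M$ of the weights $w_j(x)$ are nonzero, and

$$v_j(x)v_j(x)^T\preceq K H(x),\qquad j=1,\ldots,n. \tag{1.1}$$

For $\gamma=1$, condition (1.1) says that all steps $h$ with $h^TH(x)h\le1/K$ are feasible. Conversely, if $x+h$ and $x-h$ are both feasible, then $h^TH(x)h\le M$. The full matrix has size $n$ and loss $1$. We want a size and a loss that are bounded in terms of $m$ alone.

At a single point this problem is well understood. An Auerbach basis gives size $m$ and loss $m$. Batson et al. [4] constructed spectral approximations with $O(m)$ terms. Hazan and Karnin [16] obtained size $O(m)$ with loss $1$, and Bhaskara et al. [5] obtained this by local search. These selections are not continuous in $x$.

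The known regular scalings are much larger. The John ellipsoid of the symmetrized feasible region, used by Gustafson and Narayanan [14], is continuous and uses up to $m(m+1)/2$ constraints. The weights of Lee and Sidford [18] give a slowly varying matrix (see Laddha et al. [17]), but they use all $n$ constraints. We know of no earlier treatment of the question above.

Our results are as follows. The upper bounds hold for every $(A,b)$ as above, with no boundedness or nondegeneracy assumption.

| Requirement on $H$ | Size | Loss | Reference |
|---|---|---|---|
| continuous, $m\ge3$ | $2m-1$ | no bound in terms of $m$ | Theorem 2.2 |
| $C^\infty$ | $2m$ | $e^{O(m^2)}$ | Theorem 3.4 |
| $C^\infty$ | $2m+O(m/\sqrt{\log m})$ | $m^{O(1)}$ | Theorem 3.4 |
| relative Lipschitz constant $m^{O(1)}$ | $O(m\log m)$ | $m^{O(1)}$ | Theorem 4.6 |
| Hessian, $m=3$ | $M$ | $\Omega(n/M)$ in the worst case | Theorem 5.1 |

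The rest of the paper follows the table. Section 2 contains the lower bound and Section 3 the matching construction. Slowly varying scalings are treated in Section 4 and Hessians in Section 5. Section 6 concludes.

**Preliminaries** We assume $m\ge2$. The letter $C$ denotes positive constants that depend at most on $\gamma$. We write $t_+=\max\{t,0\}$, and $\|\cdot\|_F$ for the Frobenius norm. Since $A$ has rank $m$,

$$\rho(x,x')=\max_j\left|\log s_j(x)-\log s_j(x')\right|$$

is a metric on $X$ that induces the usual topology. All triangulations are locally finite. The open set $X$ has a triangulation subordinate to any given open cover.

## 2 A Lower Bound for Continuous Scalings

We first recall Auerbach's argument, which shows that $m$ constraints suffice if jumps are allowed.

**Lemma 2.1** *For each $a\in X$ there is a set $B_a$ of $m$ indices such that, for all $x\in X$ and all $j$,*

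$$v_j(x)v_j(x)^T\preceq m\,e^{4\gamma\rho(x,a)}\sum_{i\in B_a}v_i(x)v_i(x)^T .$$

*Proof* Let $B_a$ maximize $|\det(v_i(a))_{i\in B_a}|$. By Cramer's rule, each $v_j(a)$ has coordinates in $[-1,1]$ in this basis. The Cauchy–Schwarz inequality gives the claim at $x=a$. Moving from $a$ to $x$ multiplies each $v_jv_j^T$ by a number between $e^{-2\gamma\rho(x,a)}$ and $e^{2\gamma\rho(x,a)}$. □

Continuity doubles this number. In the next theorem only $H$ is assumed continuous, and the weights may jump. Continuity of $H$ is equivalent to continuity of the direction $d(x)$ for every linear $f$.

**Theorem 2.2** *For every $m\ge3$ and $K\ge1$ there is a simple polytope in $\mathbb{R}^m$ that has no continuous partial scaling of size $2m-1$ and loss $K$.*

*Proof* Choose $\eta\in(0,\frac14)$ and then $\delta\in(0,\frac\eta2)$ such that

$$(2\eta)^{-2\gamma}>4K,\qquad 2\delta^2(2/\eta)^{2\gamma}<\frac{2^{-2\gamma}}{2K}. \tag{2.1}$$

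Take the $2m$ constraints with slacks

$$s_i^\pm(x)=1\mp x_i-\delta x_{i+1},\qquad i=1,\ldots,m,$$

where indices are read modulo $m$. Feasible points satisfy $\|x\|_\infty\le1/(1-\delta)$, so $s_i^++s_i^->0$. Hence at most one constraint of each pair is active, and the active normals are independent by diagonal dominance. Thus the feasible region is a simple polytope.

Let $H$ be a continuous partial scaling of loss $K$, and put $c_i^\pm=w_i^\pm(s_i^\pm)^{-2\gamma}$. Since $m\ge3$, the pairs $\{i,i+1\}$ are distinct, and

$$H_{i,i+1}=\delta(c_i^+-c_i^-),\qquad H_{ii}=c_i^++c_i^-+\delta^2(c_{i-1}^++c_{i-1}^-).$$

On the cube $[-1+\eta,1-\eta]^m$ all slacks lie in $[\eta/2,2]$. By (1.1), $H_{ii}\ge(s_i^\pm)^{-2\gamma}/K$. The second inequality of (2.1) therefore gives

$$c_i^++c_i^-\ge\frac1{2K}\min\{s_i^+,s_i^-\}^{-2\gamma}>0 \tag{2.2}$$

on this cube.

On the face $x_i=1-\eta$ we have $s_i^+\le2\eta$ and $s_i^-\ge1$. There $c_i^++c_i^->2$ and $c_i^-\le1$, so $H_{i,i+1}>0$. Likewise $H_{i,i+1}<0$ on the opposite face. By the Poincaré–Miranda theorem, $m$ continuous functions with these signs on opposite faces have a common zero in the cube. At this point $c_i^+=c_i^-$ for all $i$, and by (2.2) all $2m$ weights are positive. □

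## 3 Smooth Scalings with $2m$ Constraints

Patching Auerbach bases by a partition of unity gives size $m(m+1)$. To reach $2m$, we deform the weights so as to decrease a function all of whose critical points with large support have Morse index greater than $m$. A family with only $m$ parameters can avoid all such critical points.

This use of an index bound goes back to Andreotti and Frankel [2]. Support bounds at local minimizers are familiar for concave penalties, see Ge et al. [12]. Friedland [10] gives a variational proof of sparsification at a single point.

Fix an integer $M$ with $2m\le M<3m$, and put

$$p=\frac{M-2m+1}{5m}\in\Big(0,\frac15\Big],\qquad \beta=pm,\qquad \mu=m+\beta .$$

Let $u_1,\ldots,u_n$ span $\mathbb{R}^m$, and let $G=\sum_ju_ju_j^T$. For $z\in\mathbb{R}^n_+$ define

$$Y(z)=G^{-1/2}\Big(\sum_jz_ju_ju_j^T\Big)G^{-1/2},$$

$$F(z)=-\log\det Y(z)+\beta\log\operatorname{tr}Y(z)^{-1},\qquad \Psi(z)=F(z)+\sum_j\Big(\frac{z_j^p}{p}+pz_j\Big),$$

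with $F=\Psi=+\infty$ if $Y(z)$ is singular. The function $F$ is convex, because $1/\operatorname{tr}Y^{-1}=\min\{\operatorname{tr}Z^TYZ\mid\operatorname{tr}Z=1\}$ is concave in $Y$.

Put $\bar z=\frac1m\sum_jz_j$ and $R(z)=\frac{\bar z}{m}\operatorname{tr}Y(z)^{-1}$. By the Cauchy–Binet formula, $\det Y(z)$ is a convex combination of products of $m$ distinct coordinates of $z$. Hence $\det Y(z)\le\bar z^m$, and so $R(z)\ge1$. It follows that

$$\Psi(z)\ge\beta\log(mR(z))+\beta\bar z-\mu\log\bar z\ge\beta\log(mR(z))-\mu\log(2/p). \tag{3.1}$$

The first inequality shows that the sublevel sets of $\Psi$ are compact.

Let $O_S$ be the set of $z\in\mathbb{R}^n_+$ with support exactly $S$. Let $W_k$ be the set of $z\in\mathbb{R}^n_+$ with at most $k$ nonzero coordinates.

**Lemma 3.1** *Let $|S|>M$ and let $z$ be a critical point of the restriction of $\Psi$ to $O_S$. Then the Hessian of this restriction at $z$ has at least $m+1$ negative eigenvalues.*

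*Proof* We may assume $G=I$. For $j\in S$ put $\xi_j=u_j^TY^{-1}u_j$ and $\zeta_j=u_j^TY^{-2}u_j/\operatorname{tr}Y^{-1}$. The Sherman–Morrison formula gives

$$-\partial_jF=\xi_j+\beta\zeta_j,\qquad \partial_j^2F=\xi_j^2+\beta(2\xi_j\zeta_j-\zeta_j^2)\le(\partial_jF)^2 .$$

Let $g_j=-z_j\partial_jF$. Since $F(\lambda z)=F(z)-\mu\log\lambda$, we have $\sum_{j\in S}g_j=\mu$. At a critical point, $g_j=z_j^p+pz_j$.

Multiply the Hessian on both sides by $\operatorname{Diag}(z_S)$. The result is $E-D$, where $E\succeq0$, $E_{jj}\le g_j^2$ and $D=(1-p)\operatorname{Diag}(z_j^p)$. Let $S_0=\{j\in S\mid z_j\le1\}$ and $\kappa=(1+p)/(1-p)$.

For $j\in S_0$ we have $g_j\le(1+p)z_j^p$, so $E_{jj}/D_{jj}\le\kappa g_j$. The principal submatrix of $D^{-1/2}ED^{-1/2}$ indexed by $S_0$ is positive semidefinite, with trace at most $\kappa\sum_{S_0}g_j$. It has at most that many eigenvalues in $[1,\infty)$. For $j\in S\setminus S_0$ we have $g_j>1$. Therefore $E-D$ is negative definite on a subspace of dimension at least

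$$|S_0|-\kappa\sum_{j\in S_0}g_j\ge|S|-\kappa\mu=|S|-m\frac{(1+p)^2}{1-p}>|S|-m(1+5p).$$

The last expression equals $|S|-(M-m+1)\ge m$. □

**Lemma 3.2** *Let $\sigma$ be a simplex of dimension at most $m$, and let $h:\sigma\to\{\Psi<t\}$ be continuous with $h(\partial\sigma)\subseteq W_M$. Then $h$ is homotopic to a map into $W_M$, by a homotopy in $\{\Psi<t\}$ that is stationary on $\partial\sigma$.*

*Proof* It suffices to find a homotopy in $\{\Psi<t\}$ that ends in $W_M$ and never enlarges a support. Such a homotopy keeps $\partial\sigma$ in $W_M$, and the compression criterion for maps of pairs [15, Section 4.1] then gives one that is stationary on $\partial\sigma$. By induction it is enough to pass from $h(\sigma)\subseteq W_k$, with $k>M$, to $h(\sigma)\subseteq W_{k-1}$.

Choose $\eta>0$ with $\Psi\circ h<t-4\eta$. The set $\Omega=\{\Psi\le t\}$ is compact, $F$ is smooth near it, and $z_j^{p-1}\to\infty$ as $z_j\to0$. So there is $\theta>0$ such that, for all $z\in\Omega$,

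(a) $\partial_j\Psi(z)\ge2$ whenever $0<z_j\le\theta$;

(b) $\Psi(z')\le\Psi(z)+\eta$ whenever $z'\ge0$ and $\|z'-z\|_\infty\le\theta$.

Fix $S$ with $|S|=k$ such that $\Psi$ is finite on $O_S$. The set

$$Z=\{z\in\Omega\cap O_S\mid z_j\ge\theta\text{ for all }j\in S\}$$

is compact. By Sard's theorem, there are arbitrarily small linear functions $l$ such that $\tilde\Psi=\Psi+l$ has only nondegenerate critical points on $O_S$. Take $l$ so small that $|l|<\eta$ on $\Omega$ and $\|\nabla l\|<1$. By Lemma 3.1 and compactness, we can also require that the finitely many critical points of $\tilde\Psi$ in $Z$ have index at least $m+1$.

Let $\chi\ge0$ be a smooth function with compact support in $O_S$, equal to $1$ near $Z$. Consider the flow of $-\chi\nabla\tilde\Psi$ on $O_S$. The stable manifolds of the critical points in $Z$ have dimension at most $k-m-1$.

The set $h^{-1}(O_S)$ is open in $\sigma$. Using a cutoff supported in this set, replace $h$ near $h^{-1}(Z)$ by a close smooth approximation plus a small generic translation. Since $\dim\sigma+(k-m-1)<k$, the set $h(\sigma)\cap Z$ now misses these stable manifolds. If the change is small, the straight homotopy to the new map preserves supports and stays in $\{\Psi<t-3\eta\}$.

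Now apply the flow. As $\tilde\Psi$ does not increase, the image of $h$ stays in $\{\Psi<t-\eta\}$. A trajectory that remains in $Z$ converges to a critical point in $Z$, and we have excluded this. A trajectory that is outside $Z$ has a coordinate below $\theta$. By (a) this coordinate never increases, so the trajectory stays outside $Z$. Since $h^{-1}(Z)$ is compact, there is one finite time at which all trajectories have left $Z$.

These deformations take place in compact subsets of the disjoint sets $O_S$, which are open in $W_k$. We perform them for all $S$. Afterwards every value of $h$ with $k$ nonzero coordinates has one in $(0,\theta)$. Finally apply $z_j\mapsto(z_j-r\theta)_+$ to all coordinates, with $r$ running from $0$ to $1$. By (b) this stays in $\{\Psi<t\}$, and it ends in $W_{k-1}$. □

**Lemma 3.3** *Suppose that there is a partial scaling with continuous weights, size $N\ge m$ and loss $K$. Then there is one with continuous weights, size $M$ and loss $2m^2(eN/m)^{C/p^2}K$.*

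*Proof* Let $H^0$ be the given scaling and $w^0$ its weights. Put

$$c_j(x)=w_j^0(x)+\frac1{nK}\in(0,2],\qquad u_j(x)=c_j(x)^{1/2}v_j(x).$$

Let $G_x$, $Y_x$, $\Psi_x$ and $R_x$ be the objects defined above for the vectors $u_j(x)$. By (1.1), $H^0(x)\preceq G_x\preceq2H^0(x)$.

Start from $z_j(x)=\lambda w_j^0(x)/c_j(x)$, where $\lambda=(m/N)^{1/p}$. Then $z_j\le1$, $\sum_jz_j^p\le m$ and $Y_x(z(x))\succeq\frac\lambda2I$. Hence

$$\Psi_x(z(x))<t_0:=\beta\log m+\mu\log(2/\lambda)+2m/p .$$

If each scalar $c_js_j^{-2\gamma}$ changes by a factor in $[e^{-\delta},e^\delta]$, then $\Psi_x(z)$ changes by at most $2\mu\delta$, uniformly in $z$. So we can triangulate $X$ in such a way that $\Psi_x\le\Psi_{x'}+\nu$ whenever $x$ and $x'$ lie in one simplex, where $\nu=1/(2m+2)$.

We modify the map $z$ for $k=0,1,\ldots,m$ in turn. Suppose that $z$ maps the skeleton $X^{k-1}$ into $W_M$, and that $\Psi_x(z(x))<t$ on $X$. In each $k$-simplex $\sigma$ choose a point $x_\sigma$, and apply Lemma 3.2 to $z|_\sigma$, with the function $\Psi_{x_\sigma}$ and the level $t+\nu$. Together with $z$, these homotopies form a continuous map on

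$$(X\times\{0\})\cup(X^k\times[0,1]).$$

There is a retraction of $X\times[0,1]$ onto this set that maps $\sigma'\times[0,1]$ into itself for every simplex $\sigma'$ [15, proof of Proposition 0.16]. Compose with it and evaluate at time $1$.

The new map sends $X^k$ into $W_M$. Its value at $x\in\sigma'$ is either an old value at a point of $\sigma'$, or a value of the homotopy of a $k$-face of $\sigma'$. So the new map satisfies $\Psi_x(z(x))<t+2\nu$.

After the last step, $z:X\to W_M$ is continuous and $\Psi_x(z(x))<t_0+1$. By (3.1),

$$pm\log R_x(z(x))\le\mu\log\frac2\lambda+\mu\log\frac2p+\frac{2m}p+1\le\frac{Cm}p\log\frac{eN}m .$$

Put $w_j=c_jz_j/(2m\bar z)\in[0,1]$. Then

$$\sum_jw_jv_jv_j^T=\frac{G_x^{1/2}Y_xG_x^{1/2}}{2m\bar z}\succeq\frac{G_x}{2m\bar z\operatorname{tr}Y_x^{-1}}\succeq\frac{H^0}{2m^2R_x},$$

which gives the stated loss. □

**Theorem 3.4** *Let $2m\le M<3m$. Whenever $A$ has rank $m$ and $X$ is nonempty, there is a partial scaling with $C^\infty$ weights, size $M$ and loss*

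$$m^C\exp\Big(\frac{Cm^2}{(M-2m+1)^2}\Big).$$

*In particular, size $2m$ is attained with loss $e^{O(m^2)}$, and size $2m+O(m/\sqrt{\log m})$ with loss $m^{O(1)}$.*

*Proof* Triangulate $X$ by simplices of $\rho$-diameter at most $1/(4\gamma)$. Let $\lambda_a(x)$ be the barycentric coordinate of the vertex $a$, and put $w_j^0=\sum_{a:\,j\in B_a}\lambda_a$. By Lemma 2.1, these continuous weights give size $m(m+1)$ and loss $em$.

Apply Lemma 3.3 first with target size $3m-1$, for which $p=\frac15$. The loss becomes $m^C$. Apply it again with $N=3m-1$ and target size $M$. This gives continuous weights $w$ of size $M$, with a loss $K$ of the stated form.

It remains to smooth them. Let $\theta=1/(2nK)$. Near each point of $X$ some constant lies between $(w_j-\theta)_+$ and $w_j$. A smooth partition of unity therefore gives smooth functions with $(w_j-\theta)_+\le\tilde w_j\le w_j$. The supports do not grow, and (1.1) gives

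$$\tilde H\succeq H-\theta\sum_jv_jv_j^T\succeq\tfrac12H .$$

So the loss at most doubles. □

By Theorems 2.2 and 3.4, for $m\ge3$ the least size of a continuous partial scaling with loss bounded in terms of $m$ is exactly $2m$ in the worst case.

## 4 Slowly Varying Scalings

Theorem 3.4 gives no modulus of continuity. In this section we obtain one that is independent of $n$, $A$ and $b$, at the cost of a factor $\log m$ in the size.

We use the Lovász local lemma [9] in the following form. Let each of countably many events depend on finitely many independent, finite-valued random variables. Suppose that each event shares variables with at most $\Delta$ others and has probability at most $1/(e(\Delta+1))$. Then some outcome avoids all the events. (The countable case follows from the finite case by compactness.)

**Lemma 4.1** *For $0<r\le1$, an $r$-separated subset of a $\rho$-ball of radius $8$ has at most $(C/r)^m$ points.*

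*Proof* Let $x$ be the center, and use the norm $\max_j|A_j^Th|/s_j(x)$ on $\mathbb{R}^m$. In this norm the points lie within $e^8$ of $x$ and are $e^{-8}r$-separated. Comparing volumes gives the bound. □

**Lemma 4.2** *Let $\tau_1,\tau_2,\ldots$ be at most $N$ independent variables, uniform on $\{\frac1N,\frac2N,\ldots,1\}$. Let $\ell_k\ge0$ be determined by $\tau_1,\ldots,\tau_{k-1}$. Suppose that in every outcome at most $D$ indices satisfy $\tau_k\le\ell_k/2$. Then, for $t\ge0$,*

$$\mathbb{P}\big(\#\{k\mid\tau_k\le4\ell_k\}\ge30(D+2t+2)\big)\le e^{-t}.$$

*Proof* Let $\xi_k$, $\eta_k$ and $\zeta_k$ be the indicators of the events $\tau_k\le4\ell_k$, $\tau_k\le\max\{\ell_k/2,1/N\}$ and $\tau_k=1/N$. Let $\xi,\eta,\zeta$ be their sums. Then $\eta\le D+\zeta$ and $\mathbb{E}e^\zeta\le e^2$.

Given the earlier variables, the mean of $\xi_k$ is at most $\min\{1,4\ell_k\}$, and the mean of $\eta_k$ is at least $\min\{1,\ell_k/4\}$. Also

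$$e^{\xi_k/30-\eta_k}\le1+(e^{1/30}-1)\xi_k-(1-e^{-1})\eta_k,$$

and $16(e^{1/30}-1)<1-e^{-1}$. Hence $\mathbb{E}e^{\xi/30-\eta}\le1$. The Cauchy–Schwarz inequality gives $\mathbb{E}e^{(\xi/30-D)/2}\le e$, and Markov's inequality finishes the proof. □

The next lemma provides a cover of small multiplicity. It combines the random shifts of Miller et al. [19] with the local lemma, which Füredi and Kang [11] used for a similar purpose.

**Lemma 4.3** *There are a $1$-separated set $P\subset X$ and functions $\phi_a:X\to[0,1]$, $a\in P$, with the following properties. Each $\phi_a$ is $Cm$-Lipschitz for $\rho$ and vanishes where $\rho(x,a)\ge3$. At every $x$, some $\phi_a(x)$ equals $1$, and at most $Cm\log m$ of them are nonzero.*

*Proof* Let $P$ be a maximal $1$-separated set. By Lemma 4.1 there is an integer $Q$, with $2\le Q\le C^m$, that bounds the number of its points in any ball of radius $4$. Take independent variables $\tau_a$, uniform on $\{\frac1Q,\ldots,1\}$, and put

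$$\psi_a(x)=\frac{Q^{-\rho(x,a)}}{\tau_a},\qquad\psi=\max_a\psi_a\in[1/Q,Q],\qquad\phi_a=\Big(\frac{2\psi_a}{\psi}-1\Big)_+ .$$

The function $\log(\psi_a/\psi)$ is nonpositive and $2\log Q$-Lipschitz. If $\phi_a(x)>0$, then $Q^{1-\rho(x,a)}>1/(2Q)$, so $\rho(x,a)<3$. Thus only the last property needs proof.

Let $T$ be a maximal $r$-separated set, where $r=\log2/(2\log Q)$, and fix $y\in T$. List the points $a\in P$ with $\rho(y,a)\le4$. Let $Z_a$ be the maximum of $1/Q$ and the values $\psi_{a'}(y)$ of the points listed before $a$. Put $\ell_a=Q^{-\rho(y,a)}/Z_a$. If $\tau_a\le\ell_a/2$, this running maximum at least doubles. So Lemma 4.2 applies with $D=2\log_2Q$.

The counts at $y$ and $y'$ share variables only if $\rho(y,y')\le8$, which holds for at most $(Cm)^m$ points $y'\in T$. Take $t=Cm\log m$. The local lemma gives values $\tau_a$ for which, at every $y\in T$, at most $Cm\log m$ listed points satisfy $\tau_a\le4\ell_a$.

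Given $x$, choose $y\in T$ with $\rho(x,y)\le r$. If $\phi_a(x)>0$, then $\rho(y,a)\le4$ and $\psi_a(y)\ge\psi(y)/4\ge Z_a/4$. This means $\tau_a\le4\ell_a$. □

Enumerate the pairs $(a,j)$ with $a\in P$ and $j\in B_a$ as $(a_k,j_k)$, and put

$$u_k(x)=\phi_{a_k}(x)v_{j_k}(x),\qquad G(x)=\sum_ku_k(x)u_k(x)^T .$$

There is an integer $N\le Cm^2\log m$ such that at most $N$ of the $u_k(x)$ are nonzero at any $x$. By Lemmas 2.1 and 4.3,

$$v_j(x)v_j(x)^T\preceq Cm\,G(x),\qquad j=1,\ldots,n. \tag{4.1}$$

Fix thresholds $\tau_k\in\{\frac1N,\ldots,1\}$ that do not depend on $x$. The following rule is a continuous relative of the online row sampling of Cohen et al. [7], from which we take the idea of counting selected rows by a determinant.

**Algorithm 4.4** *Evaluation of the scaling at $x\in X$.*

**Step 0** *Set $Y=Y_0:=G(x)/(2N)$.*

**Step 1** *Take the next $k$ with $u_k(x)\ne0$. If there is none, go to Step 3.*

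**Step 2** *Compute $\ell_k=u_k^TY^{-1}u_k$ and $\omega_k=1/\tau_k-1/\max\{\ell_k,\tau_k\}$. Set $Y:=Y+\omega_ku_ku_k^T$, and go to Step 1.*

**Step 3** *Return $H(x)=N^{-2}\sum_k\omega_ku_ku_k^T$.*

We put $\ell_k(x)=\omega_k(x)=0$ when $u_k(x)=0$.

**Lemma 4.5** *For any thresholds, $H$ has weights in $[0,1]$ and loss $CmN^3$. With $L=CN^4m^{3/2}$, for $\rho(x,x')\le1$ we have*

$$H(x')\preceq e^{L\rho(x,x')}H(x),\qquad|\ell_k(x)-\ell_k(x')|\le L\rho(x,x').$$

*Proof* Since $0\le\omega_k\le N$, the weights lie in $[0,1]$, and throughout the algorithm

$$G/(2N)\preceq Y\preceq2NG,\qquad\ell_k\le2N. \tag{4.2}$$

After the update for $k$ we have $u_k^TY^{-1}u_k=\min\{\ell_k,\tau_k\}\le1$, and later updates only increase $Y$. So the final $Y$ satisfies $G\preceq NY$, that is, $Y_0\preceq Y/2$. Therefore

$$N^2H=Y-Y_0\succeq Y/2\succeq Y_0, \tag{4.3}$$

and the loss follows from (4.1).

Traverse the segment from $x$ to $x'$ at constant speed in time $2\rho(x,x')$. Then $|\frac d{dt}\log s_j|\le1$ for all $j$. All quantities in the algorithm are Lipschitz along the segment, and we differentiate almost everywhere. By Lemma 4.3 and (4.1), $\|G^{-1/2}\dot u_k\|\le Cm^{3/2}$. Moreover, $\dot u_k$ and $\dot\omega_k$ vanish almost everywhere on the zero sets of $u_k$ and $\omega_k$, respectively.

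Write $\|E\|_Y=\|Y^{-1/2}EY^{-1/2}\|_F$. This norm does not increase when $Y$ increases. Initially $\|\dot Y_0\|_{Y_0}\le CNm^{3/2}$.

Consider an update $Y_+=Y+\omega uu^T$ with $\omega>0$. Then $\ell\ge1/N$, $\dot\omega=\dot\ell/\ell^2$, and

$$\dot\ell=-u^TY^{-1}\dot YY^{-1}u+2u^TY^{-1}\dot u. \tag{4.4}$$

Put $E=Y^{-1/2}\dot YY^{-1/2}$, $q=\ell^{-1/2}Y^{-1/2}u$ and $q'=Y^{-1/2}\dot u$. Then $\|q\|=1$, $\|q'\|\le CN^{1/2}m^{3/2}$, and

$$Y^{-1/2}\dot Y_+Y^{-1/2}=\big[E-(q^TEq)qq^T\big]+2\ell^{-1/2}(q^Tq')qq^T+\omega\ell^{1/2}\big(q'q^T+qq'^T\big).$$

The bracket is an orthogonal projection of $E$ for the Frobenius inner product, so the update does not amplify the variation already present. The other two terms have norm at most $CN^2m^{3/2}$. Hence

$$\|\dot Y_+\|_{Y_+}\le\|\dot Y\|_Y+CN^2m^{3/2}.$$

There are at most $N$ updates, so $\|\dot Y\|_Y\le CN^3m^{3/2}$ at every stage. Now (4.3) gives $\|\dot H\|_H\le CN^3m^{3/2}$, and (4.2) with (4.4) gives $|\dot\ell_k|\le CN^4m^{3/2}$. Integration proves both estimates. □

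**Theorem 4.6** *Whenever $A$ has rank $m$ and $X$ is nonempty, there is a partial scaling of size $Cm\log m$ and loss $m^C$ such that*

$$H(x')\preceq\exp\big(m^C\rho(x,x')\big)\,H(x)\qquad\text{whenever }\rho(x,x')\le1.$$

*Proof* By Lemma 4.5, it remains to choose thresholds for which at most $Cm\log m$ of the $\omega_k(x)$ are positive at every $x$. Take the $\tau_k$ independent and uniform. Let $T$ be a maximal $r$-separated set, where $r=1/(2NL)$.

Run the algorithm at $y\in T$. An update multiplies $\det Y$ by $\max\{1,\ell_k/\tau_k\}$. So by (4.2), at most $D=m\log_2(4N^2)$ indices satisfy $\tau_k\le\ell_k(y)/2$, and Lemma 4.2 applies.

The runs at $y$ and $y'$ share a threshold only if $\rho(y,y')\le6$. By Lemma 4.1 this holds for at most $m^{Cm}$ points $y'\in T$. The local lemma gives thresholds such that, at every $y\in T$, at most $Cm\log m$ indices satisfy $\tau_k\le4\ell_k(y)$.

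Given $x$, choose $y\in T$ with $\rho(x,y)\le r$. If $\omega_k(x)>0$, then $\ell_k(x)>\tau_k\ge1/N$. Lemma 4.5 gives $\ell_k(y)\ge\tau_k-\frac1{2N}\ge\tau_k/2$, so $k$ is one of those indices. □

## 5 A Lower Bound When $H$ is a Hessian

The matrix of [13] is a Hessian in the interior of each region where the selected set is constant. We show that no weighting rule of bounded size and loss can make it a Hessian on all of $X$ for every polyhedron.

We use Ásgeirsson's mean value theorem [3]. Let $U(\xi,\eta)$, with $\xi,\eta\in\mathbb{R}^2$, be a $C^2$ solution of $\Delta_\xi U=\Delta_\eta U$ near the set $\|\xi\|+\|\eta\|\le r$. Then the mean of $U(\xi,0)$ over $\|\xi\|=r$ equals the mean of $U(0,\eta)$ over $\|\eta\|=r$.

**Theorem 5.1** *Let $n\ge3$, and consider in $\mathbb{R}^3$ the constraints*

$$x_1\cos\frac{2\pi j}n+x_2\sin\frac{2\pi j}n\le x_3,\qquad j=1,\ldots,n.$$

*If a partial scaling of size $M$ and loss $K$ is the Hessian of a function $\Phi\in C^2(X)$, then*

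$$MK\ge2^{1-2\gamma}\,\frac n\pi .$$

*Proof* Every matrix $A_jA_j^T$, and hence $H$, satisfies $H_{11}+H_{22}=H_{33}$. So $\Phi$ solves the wave equation with time variable $x_3$. The continuous function

$$u=\partial_3^2\Phi=\sum_jw_js_j^{-2\gamma}$$

solves it in the sense of distributions.

Put $r=\cos(\pi/n)$ and $U(\xi,\eta)=u(\xi_1,\xi_2,1+\eta_1)$. For $\|\xi\|+\|\eta\|\le r$, the argument of $u$ lies in a compact subset of $X$. Apply Ásgeirsson's theorem to mollifications of $U$ and pass to the limit. This gives

$$\frac1{2\pi}\int_0^{2\pi}u(r\cos\theta,r\sin\theta,1)\,d\theta=\frac1{2\pi}\int_0^{2\pi}u(0,0,1+r\cos\theta)\,d\theta. \tag{5.1}$$

At each point on the left, some slack is at most $1-r\cos(\pi/n)=1-r^2$. By (1.1), the left side of (5.1) is at least $(1-r^2)^{-2\gamma}/K$.

On the axis all slacks equal $x_3$, so $u\le Mx_3^{-2\gamma}$ there. The mean of $(1+r\cos\theta)^{-1}$ is $(1-r^2)^{-1/2}$, and $1+r\cos\theta\ge(1-r^2)/2$. Since $\gamma\ge\frac12$, the right side of (5.1) is at most $2^{2\gamma-1}M(1-r^2)^{1/2-2\gamma}$.

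Therefore $MK\ge2^{1-2\gamma}/\sin(\pi/n)\ge2^{1-2\gamma}n/\pi$. □

The full matrix has $MK=n$, so the bound is sharp up to a factor depending on $\gamma$. The degenerate apex plays no role. A small generic change of $b$ makes the polyhedron simple and preserves the wave equation, and it changes the slacks used in (5.1) by an arbitrarily small relative amount. The theorem does not conflict with [18], where the Hessian of the barrier is only comparable to a weighted sum.

## 6 Conclusion

We have determined the cost of regularity for partial affine scaling when the loss must be bounded in terms of the dimension. Without continuity $m$ constraints suffice. For $m\ge3$, continuity needs $2m$ in the worst case, and infinite differentiability needs no more. A polynomial Lipschitz bound is available with $O(m\log m)$ constraints, while the Hessian property can force a size proportional to $n$.

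We do not know whether size exactly $2m$ admits a polynomial loss, or whether the logarithm in Theorem 4.6 can be removed. We have also not shown that these weights can be computed faster than the full matrix.
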